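# Limits of exponential decoupling for U-statistics: the size of the constant and the admissible patterns

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $U=\sum_{i_1<\dots<i_k\le n}f_{i_1\dots i_k}(z_{i_1},\dots,z_{i_k})$, with independent $z_i$ and bounded kernels which may depend on the indices. Let $\tilde U$ be obtained by using a different independent copy of $\{z_i\}$ in each argument. De la Peña (1994) proved that

$$(*)\qquad \mathrm E\,e^{U}\le\big(\mathrm E\,e^{C\tilde U}\big)^{1/C}$$

with $C=2^{k-1}$. We show that any constant valid for all such $U$ is at least $(1-o(1))\,2^{k+1}/\sqrt{\pi k}$ as $k\to\infty$. Thus at most a factor of order $\sqrt k$ can be saved, and the best constant is asymptotically at least $\sqrt2$ times the best constant for variances. Its exact order remains open. We also determine which assignments of copies to arguments satisfy $(*)$ with a constant independent of $n$: exactly those with no subsequence $\alpha\beta\alpha$ or $\alpha\alpha\beta\beta$, $\alpha\ne\beta$. Finally, we prove one inequality covering all orders at once, with weights that cannot be increased.

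*Key words:* Decoupling, U-statistics, moment generating function, lower bounds, exterior algebra, relative entropy.

RÉSUMÉ. – Pour des noyaux bornés pouvant dépendre des indices, la meilleure constante dans $(*)$ vaut au moins $(1-o(1))\,2^{k+1}/\sqrt{\pi k}$. Nous caractérisons les découplages partiels qui admettent une constante indépendante de $n$, et nous établissons une inégalité commune à tous les ordres.

*A.M.S. Classification:* 60 E 15, 60 C 05.

## 0. INTRODUCTION

This paper asks how far inequality $(*)$, which is Corollary 5 of de la Peña [6], can be improved. That corollary comes from $k-1$ applications of an inequality for tangent sequences. Each application decouples one argument and doubles the constant. One may hope that a direct proof would avoid the repeated doubling, or would allow any group of arguments to be decoupled. We construct examples which limit both hopes.

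Write $C_k$ for the best constant in $(*)$. Theorem 1, together with the bound of [6], gives

$$(1-o(1))\,\frac{2^{k+1}}{\sqrt{\pi k}}\le C_k\le 2^{k-1}.$$

An elementary comparison of variances gives $C_k\ge\binom{k}{\lfloor k/2\rfloor}$, with equality for $k=2$. Our bound is asymptotically $\sqrt2$ times larger, so variances do not determine $C_k$. We do not close the remaining gap, a factor of about $\sqrt{\pi k}/4$.

Theorem 2 answers the second question completely. A pattern of copies admits a constant independent of $n$ only if it can be reached by the iteration of [6], run from either end. For every other pattern the constant grows at least linearly in $n$. This happens already when only the middle argument of a statistic of order three is decoupled.

Decoupling inequalities for convex functions and for tails of U-statistics are due to de la Peña [5] and to de la Peña and Montgomery-Smith [8]; see also [7]. Carando, Marceca and Sevilla-Peris [4] study how the constants in moment inequalities for polynomials depend on the degree. What distinguishes $(*)$ is the root $1/C$, which allows it to compare probabilities of intersections of events. For a single decoupling step, the factor 2 is sharp by an example of Hitczenko reported in [6], and [9] shows that it is also the sharp factor for variances. We know of no earlier lower bound for $C_k$ which grows with $k$.

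For events, our problem is a coloured hypergraph version of the domination exponent problem of Kopparty and Rossman [13], Stoner [14] and Blekherman, Raymond, Razborov and Wei [3]. Several of our tools come from combinatorics. Lemma 2 is a lexicographic shelling in the sense of Björner and Wachs [2]. The rank computation in Lemma 4 follows the exterior algebra method of Kalai [12], whose connection with shellings appears in Duval and Rose [10]. Forcing a long linear equation through quadratic terms, as in Theorem 2, goes back to Behrend [1]. The numbers $\binom{k}{\lfloor k/2\rfloor}$ and $2^{k-1}$ also bound the symmetric border rank of $x_1\cdots x_k$, where Guan [11] used exterior powers to raise the lower bound for odd $k$. We claim no formal link with that problem.

Section 1 fixes the notation and gives three examples. Section 2 contains the two main theorems. Section 3 proves an inequality for all orders at once, which restricts any further improvement of our construction.

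## 1. DEFINITIONS AND EXAMPLES

Throughout, $z_1,\dots,z_n$ are independent, $\{z_i^1\},\{z_i^2\},\dots$ are independent copies of $\{z_i\}$, and all kernels are bounded and measurable. The variables in our examples take finitely many values, so they may be regarded as real. We write $[k]=\{1,\dots,k\}$.

DEFINITION 1. – *A* pattern *is a word $c=c_1\dots c_k$ of positive integers. Put*

$$U^c=\sum_{1\le i_1<\dots<i_k\le n}f_{i_1\dots i_k}\big(z_{i_1}^{c_1},\dots,z_{i_k}^{c_k}\big),\qquad U=U^{11\dots1},\qquad \tilde U=U^{12\dots k}.$$

*Let $C_n(c)$ be the least $C\ge1$ such that*

$$\mathrm E\,e^{U}\le\big(\mathrm E\,e^{CU^c}\big)^{1/C}\tag{1.1}$$

*for all kernels and all laws of the variables. Put $C(c)=\sup_nC_n(c)$ and $C_k=C(12\dots k)$.*

By Jensen's inequality, (1.1) persists when $C$ is increased. Multiplying the kernels by $t$ and letting $t\to0$ in (1.1) gives

$$\operatorname{Var}U\le C\operatorname{Var}U^c.\tag{1.2}$$

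If $U\le0$ and $U^c\le0$, letting $t\to\infty$ gives

$$\mathrm P(U=0)^C\le \mathrm P(U^c=0).\tag{1.3}$$

We use the following case of [6, Corollary 1 and Example 1].

PROPOSITION 1. – *If $\{z_i'\}$ is an independent copy of $\{z_i\}$ and the $g_j$ are bounded, then*

$$\mathrm E\exp\sum_jg_j(z_1,\dots,z_{j-1};z_j)\le\Big(\mathrm E\exp2\sum_jg_j(z_1,\dots,z_{j-1};z_j')\Big)^{1/2}.$$

DEFINITION 2. – *For $u,v\in\mathbb Z^2$ write $u\prec v$ if both coordinates of $u$ are strictly smaller than those of $v$. A* chain *is a possibly empty set $\sigma=\{(r_1,i_1)\prec\dots\prec(r_j,i_j)\}\subset[k]\times[s]$. Its* support *is $\bar\sigma=\{i_1,\dots,i_j\}$. We write $z_\sigma^c=(z_{i_1}^{c_{r_1}},\dots,z_{i_j}^{c_{r_j}})$, and omit $c$ when $c=12\dots k$.*

A chain records which arguments of a kernel are occupied by which variables. The next lemma lets us prescribe a term for each chain.

LEMMA 1. – *Let $z_1,\dots,z_s$ be independent, and let a bounded function $h_\sigma$ be given for each chain $\sigma\subset[k]\times[s]$. Let $K\ge k$ and $n\ge(s+1)K-1$. Place $z_i$ at index $Ki$, and constant variables at the other indices. Then there are kernels of order $k$ such that, for every pattern $c$ of length $k$,*

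$$U^c=\sum_\sigma h_\sigma(z_\sigma^c).$$

*Proof.* – There are at least $k-1$ spare indices before, between and after the indices $Ki$. So for each $\sigma$ there is an increasing $k$-tuple whose $r$-th entry is $Ki$ whenever $(r,i)\in\sigma$. Add $h_\sigma$, as a function of those entries, to the kernel of this tuple. ∎

*Example* 1 (variances). – Let $z_1,\dots,z_s$ be independent random signs. Suppose that $T$ distinct words of length $s$ occur as subsequences of $c$. By Lemma 1 we may take $U^c=\sum_wz_1^{w_1}\cdots z_s^{w_s}$, summed over these words. Then $\operatorname{Var}U^c=T$ and $\operatorname{Var}U=T^2$, so (1.2) gives

$$C(c)\ge T.\tag{1.4}$$

In particular $C_k\ge\binom k{\lfloor k/2\rfloor}$.

No better bound for $C_k$ follows from (1.2). Indeed, Hoeffding's decomposition of the kernels gives completely degenerate functions $h_\sigma$, indexed by the nonempty chains in $[k]\times[n]$, with

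$$\tilde U-\mathrm E\tilde U=\sum_\sigma h_\sigma(z_\sigma),\qquad U-\mathrm EU=\sum_{I}\ \sum_{\sigma:\,\bar\sigma=I}h_\sigma\big((z_i^1)_{i\in I}\big).$$

The terms of the first sum are orthogonal. In the second, the inner sums are orthogonal to each other and have $\binom k{|I|}$ terms. By the Cauchy–Schwarz inequality, $\operatorname{Var}U\le\binom k{\lfloor k/2\rfloor}\operatorname{Var}\tilde U$.

*Example* 2 (one symmetric kernel). – The bound $\binom k{\lfloor k/2\rfloor}$ holds even for classical U-statistics. Let $k\ge2$ and $s=\lfloor k/2\rfloor$, and let the $z_i$ be uniform on $\mathbb Z/N\mathbb Z$. Let the kernel be $-1$ if some $s$ of its arguments sum to zero, and $0$ otherwise. Then $\mathrm P(U=0)\ge1-\binom ns/N$.

The event $\tilde U\ne0$ is a union of $T_n$ pairwise independent events of probability $1/N$, one for each set of $s$ variables $z_i^r$ occurring together in a term. An $s$-set of indices at distance at least $k$ from each other and from $0$ and $n+1$ contributes $\binom ks$ such events. Hence $T_n\sim\binom ks\binom ns$ as $n\to\infty$. By Bonferroni's inequality, $\mathrm P(\tilde U=0)\le1-T_n/N+T_n^2/N^2$. Letting $N\to\infty$ in (1.3), and then $n\to\infty$, gives $C\ge\binom ks$.

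*Example* 3 ($C_3\ge7/2$). – The variance constant is too small already for $k=3$. As in the construction for cycles in [3], we balance two ways of satisfying a system of incidences.

In a set of $N^3$ points, let $z_2=p$ be a uniform point. Let $z_1=A$ and $z_3=B$ be random subsets containing each point independently with probability $N^{-2}$. Consider the conditions $p\in A$, $p\in B$ and $A\cap B\ne\emptyset$. For each two-element chain $\sigma\subset[3]\times[3]$, let $h_\sigma$ be $0$ if the condition on $\bar\sigma$ holds, and $-1$ otherwise. Set the other $h_\sigma$ to zero. Then $\mathrm P(U=0)=N^{-4}$.

With superscripts denoting copies, $\tilde U=0$ implies the three events

$$\{p^2\in A^1\cap B^3\},\qquad\{p^3\in A^1\cap A^2,\ A^2\cap B^3\ne\emptyset\},\qquad\{p^1\in B^2\cap B^3,\ A^1\cap B^2\ne\emptyset\}.$$

These are independent given $A^1$ and $B^3$. Put $\gamma=|A^1\cap B^3|$ and $\delta=|A^1||B^3|N^{-2}$. The first event has conditional probability $\gamma N^{-3}$. That of the second is at most

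$$N^{-3}\sum_{u\in A^1,\ v\in B^3}\mathrm P(u,v\in A^2)\le N^{-5}(\gamma+\delta),$$

and the same bound holds for the third. Writing $\gamma$ as a sum of indicators, we get for any fixed point $u$

$$\mathrm P(\tilde U=0)\le N^{-13}\,\mathrm E\,\gamma(\gamma+\delta)^2=N^{-14}\,\mathrm E\big((\gamma+\delta)^2\mid u\in A^1\cap B^3\big).$$

Under this conditioning $\gamma-1$ is binomial with mean at most $1/N$, while $|A^1|-1$ and $|B^3|-1$ are independent binomials with means at most $N$. So the last expectation is bounded in $N$, and (1.3) gives $C_3\ge14/4$.

## 2. MAIN LOWER BOUNDS

Our first theorem concerns full decoupling. We shall impose a highly redundant system of linear equations, and show that decoupling destroys much of the redundancy.

THEOREM 1. – *The best constant in $(*)$ satisfies*

$$\liminf_{k\to\infty}\frac{\sqrt{\pi k}}{2^{k+1}}\,C_k\ge1,\qquad\text{that is,}\qquad\liminf_{k\to\infty}\frac{C_k}{\binom k{\lfloor k/2\rfloor}}\ge\sqrt2 .$$

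The proof needs three lemmas. In them all chains lie in $[k]\times[k]$. The number of these chains is

$$M=\sum_j\binom kj^2=\binom{2k}k.$$

View a chain $F=\{v_1\prec\dots\prec v_j\}$ as a path from $v_0=(0,0)$ to $v_{j+1}=(k+1,k+1)$, with steps $v_t-v_{t-1}$. It is maximal if and only if every step has a coordinate equal to 1. Call the step $(1,1)$ *diagonal*. For maximal $F$, let $R(F)$ be the set of points of $F$ reached by a non-diagonal step, and put

$$\rho(F)=|R(F)|,\qquad\phi(F)=|F|-\rho(F).$$

Order the possible steps in any way that puts the diagonal step first. Order the maximal chains lexicographically by their steps.

LEMMA 2. – (i) *If $F,F'$ are maximal and $R(F)\subset F'$, then $F\le F'$.*

(ii) *For every chain $\sigma$ there is exactly one maximal chain $F$ with $R(F)\subset\sigma\subset F$.*

*Proof.* – (i) Suppose $F\ne F'$. Let $u$ be the point at which the two paths first part, and let $v$ be the next point on the path of $F$. If $v-u$ is not diagonal, then $v$ is in $R(F)$ or is the endpoint, so it lies on the path of $F'$. No lattice point lies strictly between $u$ and $v$, so $F'$ also steps from $u$ to $v$, a contradiction. Hence $v-u$ is diagonal and $F<F'$.

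(ii) Uniqueness follows from (i). For existence, take consecutive points $u\prec v$ on the path of $\sigma$. Starting from $u$, take diagonal steps as long as the new point is $\prec v$, and then step to $v$. This produces a maximal chain in which every added point is reached by a diagonal step. ∎

Now let $\boldsymbol\sigma$ be a uniformly chosen chain, and let $\mathbf F$ be the maximal chain assigned to it by Lemma 2. Then $\mathrm P(\mathbf F=F)=2^{\phi(F)}/M$. Given $\mathbf F=F$, the set $\boldsymbol\sigma\setminus R(F)$ is a uniform subset of $F\setminus R(F)$.

LEMMA 3. – *If $0<\theta<1/3$, then $\mathrm P(\phi(\mathbf F)<\theta k)\to0$ as $k\to\infty$.*

*Proof.* – Consider a random walk from $(0,0)$ with independent steps. The step $(1,1)$ has probability $1/2$, and $(1,j)$ and $(j,1)$ have probability $2^{-j-1}$ each, for $j\ge2$. Each coordinate of a step has mean $3/2$ and finite variance.

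A possible step $(x,y)$ has probability $2^{-x-y}$, doubled if it is diagonal. So the walk begins with the path of a given maximal chain $F$ with probability at least $2^{\phi(F)}4^{-k-1}$. These events are disjoint for distinct $F$. Hence

$$\mathrm P(\phi(\mathbf F)<\theta k)\le4^{k+1}M^{-1}Q=O(\sqrt k)\,Q,$$

where $Q$ is the probability that the walk begins with the path of some $F$ with $\phi(F)<\theta k$.

Fix $\eta\in(\theta,1/3)$ and put $\ell=\lfloor2\eta k\rfloor$. If that path has at most $\ell$ steps, then the first coordinate of the walk at time $\ell$ exceeds $k$, although its mean is at most $3\eta k$. Otherwise fewer than $\theta k$ of the first $\ell$ steps are diagonal, although the expected number is at least $\eta k-1/2$. Chebyshev's inequality gives $Q=O(1/k)$. ∎

The next lemma contains the construction. Binomial coefficients with lower index out of range are zero.

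LEMMA 4. – *For $0\le m<k$ and $1\le a\le k-m$,*

$$\sum_{F:\ \phi(F)\ge m}\binom{\phi(F)-m}{a-\rho(F)}\le C_k\binom{k-m}a,\tag{2.1}$$

*where the sum runs over maximal chains.*

*Proof.* – Write $D$ for the left side and $d=\binom{k-m}a$.

*Step 1: the equations.* Take a prime $q>k$ and let

$$L=\Big\{u\in\mathbb F_q^k:\ \sum_{i=1}^ki^{\,t}u_i=0\ \text{ for }0\le t<m\Big\}.$$

Any $m$ columns of this Vandermonde system are independent. Thus $\dim L=k-m$. Moreover, for each $m$-set $I\subset[k]$ and each $i\notin I$, there is a vector $u^{I,i}\in L$ supported on $I\cup\{i\}$ whose $i$-th coordinate is 1.

Let $W=\bigwedge^aL$, so that $\dim W=d$. We regard $w\in W$ as an array $(w_J)$ indexed by the $a$-subsets of $[k]$. The entries of a wedge product of $a$ vectors are the $a\times a$ minors of their matrix. Let $W_I$ consist of the $w\in W$ with $w_J=0$ unless $J\subset I$.

For a chain $\sigma$ and $w\in W_{\bar\sigma}$, define the *lift* $w^\sigma$, an array indexed by the $a$-element chains $\tau$, by

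$$w_\tau^\sigma=w_{\bar\tau}\ \text{ if }\tau\subset\sigma,\qquad w^\sigma_\tau=0\ \text{ otherwise.}$$

*Step 2: there are $D$ linearly independent lifts.* For each maximal $F$ with $\phi(F)\ge m$, fix an $m$-set $B=B(F)\subset F\setminus R(F)$. Put

$$T_F=\{\tau:\ R(F)\subset\tau\subset F\setminus B,\ |\tau|=a\}.$$

By Lemma 2 (ii) these families are disjoint. Their sizes add up to $D$. For $\tau\in T_F$, the vector $\bigwedge_{i\in\bar\tau}u^{\bar B,i}$, with factors in increasing order, belongs to $W_{\bar F}$. Let $x(\tau)$ be its lift to $F$.

Consider the $D\times D$ matrix with entries $x(\tau)_{\tau'}$, where $\tau\in T_F$ and $\tau'\in T_{F'}$. A nonzero entry requires $R(F')\subset\tau'\subset F$, and hence $F'\le F$ by Lemma 2 (i). If $F'=F$, then $\bar\tau'$ is disjoint from $\bar B$, and the entry is

$$\det(\delta_{ij})_{i\in\bar\tau,\,j\in\bar\tau'}=1_{\{\tau=\tau'\}}.$$

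So the matrix is block triangular with identity blocks on the diagonal. The $x(\tau)$ are therefore independent.

*Step 3: the statistic.* Let $z_1,\dots,z_k$ be uniform on $[N]$. For each $a$-set $J\subset[k]$ take a function $g_J:[N]^J\to\mathbb F_q$. For a chain $\sigma$ and $y\in[N]^{\bar\sigma}$, put $h_\sigma(y)=0$ if

$$\sum_{J\subset\bar\sigma,\ |J|=a}w_J\,g_J(y_J)=0\qquad\text{for all }w\in W_{\bar\sigma},$$

and $h_\sigma(y)=-1$ otherwise. Form $U$ and $\tilde U$ by Lemma 1.

The diagonal chain has support $[k]$. So $U=0$ exactly when the array $(g_J(z_J^1))_J$ is orthogonal to $W$. Likewise, $\tilde U=0$ exactly when $(g_{\bar\tau}(z_\tau))_\tau$ is orthogonal to all lifts. Denote the probabilities of these two events by $p(g)$ and $\tilde p(g)$.

Now choose all values of all the $g_J$ independently and uniformly. For fixed $y\in[N]^k$, the array $(g_J(y_J))_J$ is uniform. The arrays at $y$ and $y'$ are independent if $y_i\ne y_i'$ for all $i$. Therefore

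$$\mathrm E\,p(g)=q^{-d},\qquad\operatorname{Var}p(g)\le k/N.$$

If $z_i^1,\dots,z_i^k$ are distinct for every $i$, then different chains $\tau$ evaluate different functions or use different arguments. The array $(g_{\bar\tau}(z_\tau))_\tau$ is then uniform. By Step 2,

$$\mathrm E\,\tilde p(g)\le q^{-D}+k^3/N.$$

For large $N$, the inequalities of Chebyshev and Markov provide a fixed $g$ with $p(g)\ge q^{-d}/2$ and $\tilde p(g)\le4q^{-D}$. By (1.3),

$$(q^{-d}/2)^{C_k}\le4q^{-D}.$$

Neither $d$ nor $D$ depends on $q$. Letting $q\to\infty$ gives $D\le C_kd$. ∎

*Proof of Theorem 1.* – Fix $0<\theta<1/3$ and put $m=\lfloor\theta k\rfloor$. By Lemma 3 the event $G=\{\phi(\mathbf F)\ge m\}$ has probability tending to 1. On $G$ put $X=|\boldsymbol\sigma\setminus B(\mathbf F)|$, with $B(F)$ as in Step 2. Then

$$\mathrm P(G,\ X=a)=\frac{2^m}M\sum_{F:\ \phi(F)\ge m}\binom{\phi(F)-m}{a-\rho(F)}.$$

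Let $Y$ be binomial with parameters $k-m$ and $1/2$. Inequality (2.1) becomes

$$\mathrm P(G,\ X=a)\le\frac{2^kC_k}M\,\mathrm P(Y=a),\qquad1\le a\le k-m.\tag{2.2}$$

We show that $X$ is more concentrated than $Y$.

We have $\mathrm P(|\boldsymbol\sigma|=j)=\binom kj^2/M$. This is the law of the number of red balls in a sample of size $k$, drawn without replacement from $k$ red and $k$ black balls. By Stirling's formula, $(|\boldsymbol\sigma|-k/2)/\sqrt k$ converges in law to $\mathcal N(0,1/8)$. The same holds conditionally on $G$.

Given $G$, the difference $|\boldsymbol\sigma|-X$ is binomial with parameters $m$ and $1/2$, and it is independent of $X$. Centred and divided by $\sqrt k$, it has characteristic function $\cos^m(t/(2\sqrt k))\to e^{-\theta t^2/8}$. Dividing characteristic functions gives the first of the two limits

$$\frac{X-(k-m)/2}{\sqrt k}\Rightarrow\mathcal N\Big(0,\frac{1-2\theta}8\Big)\ \text{ given }G,\qquad\frac{Y-(k-m)/2}{\sqrt k}\Rightarrow\mathcal N\Big(0,\frac{1-\theta}4\Big).$$

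The second is the central limit theorem.

Sum (2.2) over $|a-(k-m)/2|\le\varepsilon\sqrt k$. Let $k\to\infty$, and then $\varepsilon\to0$. The ratio of the two probabilities tends to the ratio of the normal densities at zero, so

$$\liminf_{k\to\infty}\frac{2^kC_k}M\ge\Big(\frac{2(1-\theta)}{1-2\theta}\Big)^{1/2}.$$

The right side tends to 2 as $\theta\uparrow1/3$. Since $M\sim4^k/\sqrt{\pi k}$, the theorem follows. ∎

We turn to general patterns. Call $c$ *admissible* if it has no subsequence $\alpha\beta\alpha$ or $\alpha\alpha\beta\beta$ with $\alpha\ne\beta$. Equivalently, at most one letter is repeated, and its occurrences are consecutive.

THEOREM 2. – *Let $c$ be a pattern of length $k$ with $\nu$ distinct letters. Then $C(c)<\infty$ if and only if $c$ is admissible. More precisely:*

(a) *If $c$ is admissible, then $C(c)\le2^{\nu-1}$. Equality holds if some letter occurs at least $\nu-1$ times.*

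(b) *If $c$ is not admissible, then $C_n(c)\ge\lfloor(n+1)/k\rfloor$ for all $n\ge k$.*

*Proof.* – (a) The upper bound is the iteration of [6]. It is trivial for $\nu=1$. If $\nu\ge2$, then the first or the last letter occurs only once. Reversing the indices if necessary, assume it is the last. Deleting it leaves an admissible pattern $c'$ with $\nu-1$ letters.

Let $U'$ be obtained from $U$ by using a fresh copy $\{z_i'\}$ in the last argument. Grouping the terms by $i_k$, Proposition 1 gives $\mathrm Ee^U\le(\mathrm Ee^{2U'})^{1/2}$. Given $\{z_i'\}$, the variable $2U'$ is a statistic of order $k-1$. Apply the induction hypothesis for $c'$ conditionally, and then Jensen's inequality. With $C=2^{\nu-2}$ this gives $\mathrm Ee^{2U'}\le(\mathrm Ee^{2CU^c})^{1/C}$, as required.

Suppose a letter occurs $\ell\ge\nu-1$ times. Each subset of the other $\nu-1$ letters can be completed, by copies of that letter, to a subsequence of length $\ell$. These subsequences are distinct words, so (1.4) gives $C(c)\ge2^{\nu-1}$.

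(b) Put $s=\lfloor(n+1)/k\rfloor-1$. We may assume $s\ge1$. Let $z_1,\dots,z_s$ be uniform on $[N]$, and let $v$ be a most likely value of their sum. Its probability $p$ is at least $1/(sN)$.

Let $\alpha,\beta$ be the letters of a forbidden subsequence, and write $x_i=z_i^\alpha$ and $y_i=z_i^\beta$. If the subsequence is $\alpha\beta\alpha$, put

$$S_0=\sum_ix_i-v,\qquad S_j=\sum_{i\ne j}x_i+y_j-v\quad(1\le j\le s).$$

If it is $\alpha\alpha\beta\beta$, put

$$S_j=\sum_{i\le j}x_i+\sum_{i>j}y_i-v\quad(0\le j\le s).$$

Each $S_j^2$ is a sum of a constant, functions of one variable, and products of two variables with different indices. Read in index order, the letters of such a product are $\alpha\alpha$, $\alpha\beta$ or $\beta\alpha$ in the first case. They are $\alpha\alpha$, $\alpha\beta$ or $\beta\beta$ in the second. In either case they form a subsequence of $c$. So Lemma 1 gives kernels with

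$$U^c=-\sum_{j=0}^sS_j^2,\qquad U=-(s+1)\Big(\sum_iz_i^1-v\Big)^2.$$

In both cases, $U^c=0$ if and only if $\sum_ix_i=v$ and $y_i=x_i$ for all $i$. Hence (1.3) reads $p^C\le pN^{-s}$. It follows that $(C-1)\log(sN)\ge s\log N$. Letting $N\to\infty$ gives $C\ge s+1$. ∎

For instance, $C(112)=C(122)=2$ while $C(121)=\infty$, and $C(1123)=C(1223)=4$ while $C(1122)=\infty$. Part (a) also shows that the constant $2^j$ obtained after $j$ steps of the iteration in [6] is exactly optimal for every $j\le k/2$.

*Remark.* – In Example 3, Lemma 4 and Theorem 2 (b) the statistics are non-positive, and $\mathrm P(U=0)\to0$ with $n$ fixed. So the same lower bounds on $C$ hold for any inequality $\mathrm Ee^U\le A(\mathrm Ee^{BU^c})^{1/C}$ valid for non-positive statistics, with $A,B>0$ depending only on $n$ and $k$.

## 3. ONE INEQUALITY FOR ALL ORDERS

Applying Hölder's inequality and $(*)$ to a sum of statistics of different orders costs $p_k2^{k-1}$ at order $k$, where $\sum_k1/p_k=1$. We show that one may take $p_k=4$ for all $k$. The proof iterates the tangent construction used in [6]. As in [13], it keeps track of the entropy of conditionally independent copies.

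THEOREM 3. – *For $1\le k\le K$, let $U_k$ be a statistic of order $k$ in the same independent variables, with arbitrary bounded kernels. Put $w_k=2^{-k-1}$. Then*

$$\mathrm E\exp\sum_{k=1}^KU_k\le\prod_{k=1}^K\big(\mathrm E\,e^{\tilde U_k/w_k}\big)^{w_k}.\tag{3.1}$$

*No term of the sequence $(w_k)$ can be increased if (3.1) is to hold for all $K$ and $n$.*

*Proof.* – Bounded kernels can be approximated, boundedly and in $L_1$, by kernels measurable with respect to finite partitions of the ranges of the $z_i$. So we may assume that $z=(z_i)$ takes finitely many values. Let $\pi$ be its law. We use the variational formula

$$\log\int e^V\,d\pi=\max_\mu\Big\{\int V\,d\mu-\mathrm{KL}(\mu\,\|\,\pi)\Big\},\tag{3.2}$$

where KL is relative entropy. For random vectors write $H(x\mid y)=\mathrm E\,\mathrm{KL}(\mathcal L(x\mid y)\,\|\,\pi)$.

Let $x$ have the maximizing law $\mu$ for $V=\sum_kU_k$. Define $y^1,y^2,\dots$ recursively. Given $x$ and $y^{<j}=(y^1,\dots,y^{j-1})$, the coordinates of $y^j$ are independent, and $y_i^j$ has law $\mathcal L(x_i\mid x_{<i},y^{<j})$. Thus $(x_{<i},y^{<j},y_i^j)$ has the same law as $(x_{<i},y^{<j},x_i)$. Replacing entries from left to right, we find that for $i_1<\dots<i_k$,

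$$\mathcal L\big(y_{i_1}^k,y_{i_2}^{k-1},\dots,y_{i_k}^1\big)=\mathcal L(x_{i_1},\dots,x_{i_k}).\tag{3.3}$$

Put $a_j=H(y^j\mid y^{<j})$ and $b_j=H(x\mid y^{\le j})$, so that $b_0=\mathrm{KL}(\mu\,\|\,\pi)$. The chain rule over the coordinates gives $H(y^j\mid x,y^{<j})=b_{j-1}$. Now expand the relative entropy of $(x,y^j)$ given $y^{<j}$ in the two possible orders. This gives $a_j+b_j=2b_{j-1}$, and therefore

$$\sum_{k=1}^Kw_k(a_1+\dots+a_k)\le\sum_{j=1}^K2^{-j}a_j=b_0-2^{-K}b_K\le b_0.\tag{3.4}$$

The law of $(y^k,\dots,y^1)$ has entropy $a_1+\dots+a_k$ relative to $\pi^{\otimes k}$. By (3.3), and (3.2) applied to $\pi^{\otimes k}$,

$$\int U_k\,d\mu\le w_k\log\mathrm E\,e^{\tilde U_k/w_k}+w_k(a_1+\dots+a_k).$$

Summing over $k$, subtracting $b_0$ and using (3.4) proves (3.1).

Finally, suppose (3.1) holds with some positive weights $w_k$. Let $z_1$ be a random sign, and use Lemma 1 to take $\tilde U_k=w_k(z_1^1+\dots+z_1^k)$. With $S=\sum_{k\le K}kw_k$, inequality (3.1) reads $\cosh S\le(\cosh1)^S$. This forces $S\le1$, because $t^{-1}\log\cosh t$ is strictly increasing. Since $\sum_{k\ge1}k2^{-k-1}=1$, no weight can be increased. ∎

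The construction in Lemma 4 is a system of events imposed along all chains. A fixed system of this kind can be decoupled at every order.

COROLLARY 1. – *Let $z_1,\dots,z_s$ be independent, and let a measurable set $\Gamma_I$ be given for each nonempty $I\subset[s]$. Put*

$$p=\mathrm P(z_I\in\Gamma_I\text{ for all }I),\qquad p_k=\mathrm P(z_\sigma\in\Gamma_{\bar\sigma}\text{ for all nonempty chains }\sigma\subset[k]\times[s]).$$

*If $0<p<1$, then*

$$\sum_{k\ge1}2^{-k-1}\,\frac{\log p_k}{\log p}\le1.$$

*Proof.* – For each $k\le K$ use Lemma 1 with $h_\sigma=0$ on $\Gamma_{\bar\sigma}$ and $h_\sigma=-t$ elsewhere. The left side of (3.1) is at least $p$. Let $t\to\infty$, and then $K\to\infty$. ∎

Among any $\ell$ orders, a fixed system therefore has $\log p_k/\log p\le2^{k+1}/\ell$ for at least one. So no system can exceed the order $2^k/\sqrt k$ of Theorem 1 throughout a range of $\sqrt k$ consecutive orders. Whether this is possible at a single order remains open.

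*Remark.* – The same method shows that linear growth in Theorem 2 (b) is the true rate for the two minimal patterns. Let $x$ have the maximizing law $\mu$ in (3.2) for $V=U$. For $c=121$, draw the $y_j$ independently given $x$, each from the conditional law under $\mu$ of the $j$-th coordinate given $(x_i)_{i\ne j}$. For $c=1122$, draw $y_n,\dots,y_1$ in turn from that conditional law, evaluated at $(x_{<j},y_{>j})$. In both cases $U^c$ evaluated at $(x,y)$ has mean $\int U\,d\mu$. By the chain rule, each draw adds at most $\mathrm{KL}(\mu\,\|\,\pi)$ to the relative entropy. Hence (3.2) gives $C_n(c)\le n+1$.
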